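# A SHORT PROOF OF LOW'S WHITE NOISE APPROXIMATION FOR POINTWISE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Low (1992) showed that rescaled perturbations of a bounded density, continuous and positive at a point, converge as experiments to white noise. We prove this from one variance limit and one Taylor expansion, for all bounded square integrable perturbations, provided that their height and width tend to zero in Low's scaling. The condition on the width is missing from the original statement. We show that it is necessary and find the limit in the remaining case.

*AMS subject classifications.* Primary 62B15; secondary 62G07.

*Key words and phrases.* White noise approximation, density estimation, convergence of experiments, Hellinger transform.

## 1. Introduction

The main theorem of Low (1992), Theorem 2 of that paper, says that density estimation near a point is asymptotically a white noise problem. It allows minimax lower bounds to be carried from the Gaussian model to the density model. The purpose of this note is to give a simpler proof.

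Low expands the log likelihood ratio of the whole sample into a linear sum, a quadratic sum and a remainder. Written out in full, that argument needs a central limit theorem for triangular arrays for the first part, a weak law for the second and a bound in probability for the third. Slutsky's lemma joins them, and contiguity gives the limits under the other parameter values. The usual proof under differentiability in quadratic mean has the same parts [van der Vaart (1998), Chapter 7]. It also assumes a fixed score, whereas here the scores concentrate at a point. Versions for triangular arrays, such as Oosterhoff and van Zwet (1979), again rest on the normal convergence theorem. The global equivalence theorems of Nussbaum (1996) and Brown, Carter, Low and Zhang (2004) are much deeper, and they require smoothness that is not assumed here.

The proof below uses none of these parts. We expand a product of complex powers of the likelihood ratios of a *single* observation, take its expectation and raise the resulting number to the $n$th power. This gives the joint characteristic function of the log likelihood ratios under every parameter value at once. The only probabilistic limit theorem used is Lévy's continuity theorem.

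The device is classical. It is the characteristic function proof of the central limit theorem, applied to the Hellinger transform [Le Cam (1986), Strasser (1985)]. That transform, with real exponents, is the closest earlier method. It needs its own continuity theorem, which complex exponents make unnecessary. Guţă and Jenčová (2007) review the method, and they use the quantum analogues of imaginary powers of likelihood ratios to prove local asymptotic normality for smooth finite-dimensional quantum models. What is offered here is the reduction of Low's theorem to this one calculation, together with a one-line treatment of the centering constants.

Two points in the original need correction. First, its hypotheses allow perturbations whose width does not shrink, and for these the stated conclusion is false. Second, its proof uses a bound on the centering constants that can fail for perturbations that are not integrable. Theorem 1 in Section 2 gives Low's conclusion, on his whole parameter space, whenever the width shrinks. Theorem 2 gives the correct limit in all other cases that he allows. Both are proved in Section 3.

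## 2. The local experiments

Let $\mathbf H$ be the space of bounded, square integrable functions on $R$, and write $\langle g,h\rangle=\int gh$ and $\|h\|^2=\int h^2$. For $h\in L_2(R)$, let $G_h$ be the distribution of

$$dY_t=h(t)\,dt+dW_t,\qquad -\infty<t<\infty,$$

where $W$ is Brownian motion. The likelihood ratios of this standard Gaussian shift are

$$L(h)=\frac{dG_h}{dG_0}=\exp\Big(\int h\,dY-\tfrac12\|h\|^2\Big). \tag{1}$$

Under $G_0$ the variables $\int h\,dY$ are jointly normal with mean zero and covariances $\langle g,h\rangle$.

Throughout, $f_0$ is a bounded probability density on $R$ that is continuous and positive at $0$, and $X$ has density $f_0$. The positive numbers $\alpha_n,\beta_n$ satisfy

$$\alpha_n\to\infty,\qquad \frac{\alpha_n^2\beta_n}{nf_0(0)}\to1. \tag{2}$$

For $h\in\mathbf H$ put

$$m_n(h)=\frac{Eh(\beta_nX)}{\alpha_n},\qquad u_n(h;x)=\frac{h(\beta_nx)}{\alpha_n}-m_n(h).$$

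Then $u_n$ is linear in $h$, and

$$Eu_n(h;X)=0,\qquad \sup_x|u_n(h;x)|\le \frac{2\sup|h|}{\alpha_n}. \tag{3}$$

Let $P_h^n$ be the distribution of $n$ independent observations with density $(1+u_n(h;x))f_0(x)$. As in Low (1992), the density $f_0$ is used instead if $1+u_n(h;x)$ is negative for some $x$. For fixed $h$ and large $n$ this exception does not occur, by (3), and

$$L_n(h)=\frac{dP_h^n}{dP_0^n}=\prod_{r=1}^n\big(1+u_n(h;X_r)\big)>0. \tag{4}$$

The experiments $\{P_h^n:h\in\mathbf H\}$ *converge weakly* to $\{Q_h:h\in\mathbf H\}$ if, for all $h_1,\dots,h_k\in\mathbf H$, the distribution of $(dP^n_{h_j}/dP^n_{h_1})_{j=2}^k$ under $P^n_{h_1}$ converges to that of $(dQ_{h_j}/dQ_{h_1})_{j=2}^k$ under $Q_{h_1}$.

**THEOREM 1.** *If (2) holds and $\beta_n\to\infty$, then $\{P_h^n:h\in\mathbf H\}$ converges weakly to $\{G_h:h\in\mathbf H\}$.*

Low assumes (2) and that both sequences are nondecreasing. Thus either $\beta_n\to\infty$, as in both of his density estimation examples, or $\beta_n$ has a finite positive limit. The second case is the familiar one of perturbations of size $n^{-1/2}$, used with $\beta_n=1$ by Millar (1979).

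**THEOREM 2.** *If (2) holds and $\beta_n\to\beta\in(0,\infty)$, then $\{P_h^n:h\in\mathbf H\}$ converges weakly to $\{G_{Th}:h\in\mathbf H\}$, where*

$$(Th)(x)=\Big(\frac{\beta f_0(x)}{f_0(0)}\Big)^{1/2}\big(h(\beta x)-Eh(\beta X)\big).$$

*It does not converge weakly to $\{G_h:h\in\mathbf H\}$.*

**COROLLARY.** *For nondecreasing sequences satisfying (2), weak convergence to $\{G_h:h\in\mathbf H\}$ holds if and only if $\beta_n\to\infty$.*

The following examples illustrate the two corrections. In both, $f_0$ is the uniform density on $[-\frac12,\frac12]$.

**EXAMPLE 1.** Take $\alpha_n=n^{1/2}$ and $\beta_n=1$, and let $h$ be the indicator of $[-\frac12,\frac12]$. Centering removes the perturbation entirely, so $P_h^n=P_0^n$ for every $n$. Yet $G_h\ne G_0$.

**EXAMPLE 2.** The original proof uses the bound $m_n(h)=O((\alpha_n\beta_n)^{-1})$, which is valid for integrable $h$. The function $h(y)=(1+|y|)^{-3/4}$ belongs to $\mathbf H$, but as $\beta_n\to\infty$,

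$$\alpha_n\beta_nm_n(h)=\int_{-\beta_n/2}^{\beta_n/2}h(y)\,dy\to\infty.$$

All that is needed is $m_n(h)=o(n^{-1/2})$, and (6) below gives this for every $h\in\mathbf H$ when $\beta_n\to\infty$.

## 3. Proofs

**PROOF OF THEOREM 1.** *The variance.* Fix $h\in\mathbf H$ and let $V_n=h(\beta_nX)/\alpha_n$. If $w$ is bounded and continuous, then (2) and dominated convergence give

$$nE\big[V_n^2w(X)\big]=\frac{n}{\alpha_n^2\beta_n}\int h^2(y)\,w\Big(\frac y{\beta_n}\Big)f_0\Big(\frac y{\beta_n}\Big)\,dy\to w(0)\|h\|^2. \tag{5}$$

The choice $w=1$ gives $nEV_n^2\to\|h\|^2$. Next choose $w(x)=\min(1,|x|^{1/2})$. Then $w(0)=0$, and $E[1/w(X)]<\infty$ because $f_0$ is bounded. By the Cauchy–Schwarz inequality,

$$n(EV_n)^2\le nE\big[V_n^2w(X)\big]\,E\big[1/w(X)\big]\to0. \tag{6}$$

Hence $nE[u_n(h;X)^2]=n\operatorname{var}V_n\to\|h\|^2$. Applying this to $g+h$ and $g-h$ and subtracting, we get

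$$nE\big[u_n(g;X)\,u_n(h;X)\big]\to\langle g,h\rangle,\qquad g,h\in\mathbf H. \tag{7}$$

*The expansion.* Fix $h_1,\dots,h_k\in\mathbf H$ and complex numbers $z_1,\dots,z_k$. For $a>0$, write $a^z=e^{z\log a}$. As $x\to0$ in $R^k$, Taylor's formula gives

$$\prod_j(1+x_j)^{z_j}=1+\sum_jz_jx_j+\frac12\sum_{j,l}z_jz_lx_jx_l-\frac12\sum_jz_jx_j^2+O(|x|^3). \tag{8}$$

Substitute $x=U_n=(u_n(h_j;X))_{j=1}^k$ and take expectations. By (3), the linear term has mean zero and $|U_n|\le C/\alpha_n$ for a constant $C$. By (7), the quadratic terms have mean $q/n+o(1/n)$, where

$$q=\frac12\sum_{j,l}z_jz_l\langle h_j,h_l\rangle-\frac12\sum_jz_j\|h_j\|^2.$$

The remainder has mean $o(1/n)$, since $E|U_n|^3\le(C/\alpha_n)E|U_n|^2$ and $E|U_n|^2=O(1/n)$. By (4) and independence,

$$E_{P_0^n}\prod_jL_n(h_j)^{z_j}=\Big(1+\frac qn+o\Big(\frac1n\Big)\Big)^n\to e^q=E_{G_0}\prod_jL(h_j)^{z_j}. \tag{9}$$

The last equality is the formula for the normal moment generating function, applied to (1).

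Now let $t_2,\dots,t_k$ be real, and take $z_j=it_j$ for $j\ge2$ and $z_1=1-i\sum_{j\ge2}t_j$. Then (9) reads

$$E_{P^n_{h_1}}\exp\Big(i\sum_{j\ge2}t_j\log\frac{dP^n_{h_j}}{dP^n_{h_1}}\Big)\to E_{G_{h_1}}\exp\Big(i\sum_{j\ge2}t_j\log\frac{dG_{h_j}}{dG_{h_1}}\Big).$$

By Lévy's continuity theorem, pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution. So the log likelihood ratios converge jointly in distribution, and hence so do the likelihood ratios. □

**REMARK.** The local asymptotic normality expansion was not needed, but the same calculation gives it. In place of (8), use $\exp\{it(\log(1+x)-x)\}=1-itx^2/2+O(|x|^3)$. Under $P_0^n$ and the hypotheses of Theorem 1, the characteristic function of $\log L_n(h)-\sum_ru_n(h;X_r)$ then tends to $\exp(-it\|h\|^2/2)$. That is,

$$\log L_n(h)=\sum_{r=1}^nu_n(h;X_r)-\tfrac12\|h\|^2+o_p(1).$$

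**PROOF OF THEOREM 2.** For every $f\in L_1(R)$ we have $\beta_n^{-1}f(\cdot/\beta_n)\to\beta^{-1}f(\cdot/\beta)$ in $L_1$. For continuous $f$ with compact support this follows by dominated convergence. It extends to all $f$ because such functions are dense and the dilations preserve the $L_1$ norm. Taking $f=f_0$ shows that the distribution of $\beta_nX$ converges in total variation to that of $\beta X$. Since $n/\alpha_n^2\to\beta/f_0(0)$ and functions in $\mathbf H$ are bounded,

$$nE\big[u_n(g;X)\,u_n(h;X)\big]\to\frac{\beta}{f_0(0)}\operatorname{cov}\big(g(\beta X),h(\beta X)\big)=\langle Tg,Th\rangle. \tag{10}$$

The second half of the preceding proof now applies with (10) in place of (7), and with $Th_j$ in place of $h_j$ on the Gaussian side. This proves the convergence.

Finally, let $h$ be the indicator of $[-M,M]$, where $2M>\beta/f_0(0)$. Then $\|Th\|^2\le\beta/f_0(0)<\|h\|^2$. So $\log L(Th)$ and $\log L(h)$ have different variances under $G_0$, and $\log L_n(h)$ cannot converge in distribution under $P_0^n$ to both. □
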